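\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\bfu{{\mathbf{u}}}
\def\bfv{{\mathbf{v}}}
\def\bfF{{\mathbf{F}}}
\def\cH{{\mathcal{H}}}
\def\tO{{\widetilde{O}}}
\def\sC{{\mathsf{C}}}
\def\sM{{\mathsf{M}}}
\def\sX{{\mathsf{X}}}
\newcommand{\opnorm}[1]{|\!|\!|#1|\!|\!|}

\title{Solving mixed finite element tide models with work sublinear
in the inverse Rossby number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit step of length $2k$ for the linearized rotating shallow
water model with Rossby number $\epsilon$ leads to a nonsymmetric
linear system. On $N$ cells, the known bounds for weighted-norm
preconditioners give work proportional to $N(1+k/\epsilon)$. We
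construct a preconditioner that solves the system in
$N(1+k/\epsilon)^{1/2}$ operations, setup included, up to logarithmic
factors. The result holds for standard mixed elements of any fixed
order and for merely measurable coefficients, with bounded depth ratio
and bounded drag per step. The mesh must admit regular subdomain
partitions, as uniformly refined meshes do. Arithmetic is exact, and
one setup step is randomized. With matrix multiplication of exponent
$\omega$, the power $1/2$ becomes $(\omega-2)/(\omega-1)$. Conversely,
a solver with a smaller power would solve all dense systems of order
$n$ and condition number $n^{\omega-2}$ in polynomially fewer than the
$n^\omega$ operations that both elimination and Krylov methods use.
\end{abstract}

\section{Introduction}
Tide models must cope with complicated coasts, rough bottom topography
and rapid rotation. Mixed finite elements suit these demands because
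they keep the energy balance of the linearized rotating shallow water
equations on unstructured meshes~\cite{CS,CK,CGK}. Crank--Nicolson
time-stepping keeps that balance too, and is stable for every step
length. Whether long steps save any work depends on the cost of the
linear system that each one produces.

Kirby and Kernell~\cite{KK} preconditioned this system with a weighted
$H(\mathrm{div})\times L^2$ inner product. Their condition number
bound is independent of the mesh and of all parameters but one. It
grows linearly with $k/\epsilon$, where $k$ is half the time step and
$\epsilon$ is the Rossby number. They read this as a time scale that
the step has to resolve, and the same factor appears for multi-layer
models~\cite{CKM}. Even if the inner product is inverted at optimal
cost by multigrid~\cite{AFW}, the resulting bound on the work to reach
time $T$ on $N$ cells is of order $N(T/k+T/\epsilon)$. It does not
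improve once $k$ exceeds $\epsilon$.

Other general methods do not remove this obstacle. Nested
dissection~\cite{LRT} is insensitive to parameters, but its setup
costs $N^{3/2}$ with classical matrix multiplication. The rank
estimates for hierarchical matrices with rough coefficients~\cite{BH}
deteriorate with the ellipticity ratio. Nearly linear time graph
solvers~\cite{BHV,Cohen} rely on diagonal dominance, or on equivalence
to a diagonally dominant matrix, and the Coriolis term destroys
diagonal dominance. We know of no published bound for this system that
is nearly linear in $N$ and sublinear in $k/\epsilon$.

We prove such a bound. For this summary, suppose that the ratio of
largest to smallest depth and the drag per step are bounded, and that
the mesh has the subdomain partitions of Section~\ref{sec:main}.
Ignoring logarithms and using classical matrix multiplication in exact
arithmetic, we obtain the following.
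\begin{itemize}
\item One step costs $N(1+k/\epsilon)^{1/2}$ operations, setup
included.
\item After a setup costing $N(1+k/\epsilon)$, which is the earlier
bound for a single solve, every step costs $N$.
\item All the steps up to time $T$ together cost
$N\bigl(T/k+(T/\epsilon)^{1/2}\bigr)$.
\end{itemize}
Thus the work per step is nearly optimal for $k$ up to
$\sqrt{\epsilon T}$, rather than up to $\epsilon$. The depth, drag and
Coriolis parameter need no smoothness, and the mesh need not resolve
the deformation radius or any boundary layer. If $n\times n$ matrices
are multiplied in $O(n^\omega)$ operations, the square roots become
powers $\theta=(\omega-2)/(\omega-1)$.

We also show why this exponent is the natural one. Any dense system of
order $n$ and condition number $\kappa$ can be written into the
bathymetry of the test problem of~\cite{KK}, with $N=O(n^2)$ and
$k/\epsilon=O(n\kappa)$. An exponent below $\theta$ would therefore
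beat both elimination and Krylov iteration on general dense matrices
with $\kappa=n^{\omega-2}$. This is a reduction, not an unconditional
lower bound. Reductions from general linear systems are known for
trusses~\cite{KZ} and for Maxwell's equations~\cite{Aug}. What matters
here is that $k/\epsilon$ is tracked closely enough to meet the upper
bound.

The preconditioner rests on an estimate for the energy flux through a
subdomain interface. On local solutions, its $r$th eigenvalue is at
most about $1+k/(\epsilon r)$, apart from a bounded number of leading
ones. We recast the problem so that these fluxes make up its whole
skew part, and then treat the few large eigenvalues many times and the
many small ones rarely. Several ingredients have precedents. Local
solutions coupled by fluxes are the basis of the ultra weak
formulation~\cite{CD}. Local spectral spaces are used in multiscale
and Schwarz methods~\cite{BL,GenEO,NP}, and local solution operators
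on overlapping subdomains in~\cite{DYM}. Our flux estimate combines
Duffin's extremal length~\cite{Duffin} with a trace argument of the
kind used to count harmonic functions~\cite{Li}. The iteration is
related to algebraic multilevel iteration~\cite{AV} and to gradient
sliding~\cite{Lan}.

Section~\ref{sec:model} states the discrete problem.
Section~\ref{sec:precond} constructs and analyzes the preconditioner,
and ends with nonlinear damping. Section~\ref{sec:lower} gives the
reduction from dense systems, and Section~\ref{sec:conc} some
concluding remarks.

\section{Description of the discrete tide model}
\label{sec:model}
Let $\Omega$ be a connected polygonal domain or oriented polyhedral
surface. The momentum $u$ and elevation $\eta$ satisfy
\begin{equation}
\frac1H u_t+\frac{f}{\epsilon H}u^\perp
+\frac{\beta}{\epsilon^2}\nabla\eta+\frac CH u=F,
\qquad \eta_t+\nabla\cdot u=0,
\end{equation}
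with $u\cdot n=0$ on the coast $\partial\Omega$. Here
$u^\perp=(-u_2,u_1)$ and $\beta>0$ is the Burger number. The depth,
drag and Coriolis parameter are measurable, with
\[
0<H_*\le H\le H^*,\qquad 0\le C\le C^*,\qquad |f|\le1 .
\]

The mesh is conforming and has $N$ shape-regular triangles or
parallelograms, with boundedly many cells at each vertex. On a cell
$K$, the velocity space $V(K)$ is the Piola image of a fixed
polynomial space, and $W(K)=\nabla\cdot V(K)$ contains the constants.
We use two further properties.
\begin{itemize}
\item[(E1)] The normal traces of $V(K)$ are exactly the functions that
are polynomials of degree less than $m$ on each edge.
\item[(E2)] Each function in $W(K)$ with mean zero is the divergence
of a field in $V(K)$ with zero normal trace.
\end{itemize}
These hold for Raviart--Thomas and Brezzi--Douglas--Marini
elements~\cite{BBF} and for trimmed serendipity elements~\cite{GK}.
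The global spaces are $V_h\subset H_0(\mathrm{div})$ and
$W_h\subset L^2$.

Put $k=\Delta t/2$. We multiply the Crank--Nicolson bilinear form
of~\cite{KK} by $H^*$ and use $p=H^*\beta k\eta/\epsilon^2$ as the
scalar unknown. Each step then asks for $\bfu=(u,p)\in V_h\times W_h$
such that
\begin{equation}
\label{eq:a}
a(\bfu,\bfv):=(\sigma u,v)-(p,\nabla\cdot v)+(\nabla\cdot u,w)
+\lambda^{-2}(p,w)=\bfF(\bfv)
\end{equation}
for all $\bfv=(v,w)\in V_h\times W_h$, where
\[
\sigma u=\rho u+qu^\perp,\qquad
\rho=\frac{H^*(1+Ck)}{H},\qquad q=\frac{H^*fk}{\epsilon H},\qquad
\lambda=\frac{k\sqrt{\beta H^*}}{\epsilon}.
\]
We write this system as $A\bfu=\bfF$. An unadorned norm is the energy
norm,
\[
\|\bfu\|^2=a(\bfu,\bfu)=(\rho u,u)+\lambda^{-2}(p,p).
\]
Its inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_K$ is
its restriction to $K$. Two parameters enter our estimates:
\begin{equation}
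\label{eq:gamma}
\gamma=\left[\frac{H^*}{H_*}
\left(1+C^*k+\frac{k^2}{\epsilon^2}\right)\right]^{1/2},
\qquad \nu=\frac{\lambda}{h_{\min}} .
\end{equation}
The first is comparable to $1+k/\epsilon$ when $H^*/H_*$ and $C^*k$
are bounded. The second is the gravity wave Courant number of the
smallest cell, and it will affect the work only through a logarithm.
Since $\rho+q^2/\rho\le\gamma^2$, we have pointwise
\begin{equation}
\label{eq:sigma}
1\le\rho\le\gamma^2,\qquad |\sigma u|^2\le\gamma^2\rho|u|^2 .
\end{equation}
With the inverse inequality, this gives
\begin{equation}
\label{eq:crude}
|a(\bfu,\bfv)|\lesssim(\gamma+\nu)\|\bfu\|\|\bfv\| .
\end{equation}
The symbols $\lesssim$, $\simeq$ and $c,c_0,c_1,\dots$ involve
constants that depend only on the element, the mesh regularity, the
partition constants below and the multiplication algorithm. For a
tolerance $\delta$, the notation $\tO$ also hides a fixed power of
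$\log(2N\gamma(1+\nu)/\delta)$.

We count exact arithmetic operations, comparisons and square roots,
and take the element matrices as given. We fix $\omega\in(2,3]$ such
that $n\times n$ matrices can be multiplied in $O(n^\omega)$
operations. The choice $\omega=3$ is classical linear algebra.

\section{Preconditioning}
\label{sec:precond}

\subsection{Subdomains and the main estimate}
\label{sec:main}
For $\ell\ge1$, an \emph{$\ell$-partition} divides the cells among
$M\lesssim N/\ell^2$ subdomains $Q_i$, each a closed topological disk,
with the following properties.
\begin{itemize}
\item[(P1)] Each $Q_i$ has $O(\ell^2)$ cells and $O(\ell)$ boundary
edges.
\item[(P2)] Each $Q_i$ shares edges with boundedly many other
subdomains $Q_j$. We then write $j\sim i$, and the shared edges form
one simple path $\Gamma_{ij}$.
\item[(P3)] For some $R$ with $1\le R\lesssim\log(2\ell)$, every
function $g$ on the vertices of $Q_i$ satisfies
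\[
\max_{z,z'}|g(z)-g(z')|^2\le
R\sum_{\text{edges }zz'\text{ of }Q_i}|g(z)-g(z')|^2 .
\]
\end{itemize}
These are customary assumptions in domain decomposition, and (P3) is
the discrete Sobolev inequality~\cite[Chapter~4]{TW}. They hold if the
$Q_i$ are the cells of a shape-regular coarse mesh and each is meshed
quasi-uniformly with about $\ell^2$ cells. In particular, the uniform
refinements of a fixed mesh have $\ell$-partitions for all
$1\le\ell\le\sqrt N$, formed by the cells of an earlier level. We
regard partitions as part of the input.

\begin{theorem}
\label{thm:main}
Let an $\ell$-partition and $0<\delta\le\frac12$ be given. In
$\tO(N\ell^{\omega-2})$ operations one can construct a linear operator
$Z$ such that
\begin{equation}
\label{eq:main}
\|\bfu-ZA\bfu\|\le\delta\|\bfu\|
\qquad\text{for all }\bfu\in V_h\times W_h .
\end{equation}
It takes $\tO(N)$ storage and is applied in
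$\tO\bigl(N(1+\gamma/\ell)\bigr)$ operations. The construction is
randomized and succeeds with probability at least $1-1/N$, and the
counts are expected values.
\end{theorem}

The proof occupies Sections~\ref{sec:local}--\ref{sec:finish}. With
$\delta=\frac12$, preconditioned Richardson iteration halves the error
at every step. With $\ell=\gamma$, the cost of a step depends on the
physical parameters only through logarithms. For a fixed number of
solves, we can balance setup against application.

\begin{corollary}
\label{cor:main}
Suppose the mesh has $\ell$-partitions, with uniform constants, for
all $1\le\ell\le\sqrt N$. Then $J$ successive systems with matrix $A$
can each be solved to relative energy error $\delta$ with total work
\begin{equation}
\label{eq:total}
\tO\left(N\left[J+(J\gamma)^\theta\right]\right),
\qquad\theta=\frac{\omega-2}{\omega-1}\le\frac12 .
\end{equation}
\end{corollary}
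\begin{proof}
Take $\ell=(J\gamma)^{1/(\omega-1)}$, so that
$\ell^{\omega-2}=J\gamma/\ell=(J\gamma)^\theta$. If $\ell\le\sqrt N$,
apply Theorem~\ref{thm:main}. Otherwise take a $\sqrt N$-partition,
which has boundedly many subdomains. Eliminate their interiors as in
Section~\ref{sec:setup} and factor the interface matrix, of order
$O(\sqrt N)$. This costs $O(N^{\omega/2})$, and
$N^{\omega/2}\le N(J\gamma)^\theta$. Each solve then costs $\tO(N)$.
\end{proof}

If $\gamma\lesssim1+k/\epsilon$ and $J=T/(2k)$, then \eqref{eq:total}
is $\tO(N[T/k+(T/\epsilon)^\theta])$. The multiplication algorithm
of~\cite{Alman} allows $\theta<0.271$, and the bound announced
in~\cite{OAI} would allow any $\theta>1/5$.

\subsection{Local solutions and their energy fluxes}
\label{sec:local}
We may assume $M\ge2$, since otherwise direct elimination proves
Theorem~\ref{thm:main}. We use the hybrid form of the
method~\cite{AB,CS}, with an additional unknown $\hat p$ that is a
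polynomial of degree less than $m$ on each edge. A triple
$x=(u,p,\hat p)$ solves the cell equations with load $\bfF_K$ if
\begin{equation}
\label{eq:cell}
(\sigma u,v)_K-(p,\nabla\cdot v)_K+\int_{\partial K}\hat p\,v\cdot n
+(\nabla\cdot u,w)_K+\lambda^{-2}(p,w)_K=\bfF_K(v,w)
\end{equation}
for all $(v,w)\in V(K)\times W(K)$. The energy of $x$ means that of
$(u,p)$. Let $x$ and $y$ solve \eqref{eq:cell} with zero load. Testing
the equation for $x$ with $(u_y,0)$ and that for $y$ with $(0,p_x)$
gives
\begin{equation}
\label{eq:green}
\int_{\partial K}\hat p_x\,u_y\cdot n
=-(\sigma u_x,u_y)_K-\lambda^{-2}(p_x,p_y)_K .
\end{equation}
The right side is at most $\gamma\|x\|_K\|y\|_K$ in modulus. For $x=y$
it equals $-\|x\|_K^2$, with no contribution from rotation.

\begin{lemma}
\label{lem:cell}
Let $x$ solve \eqref{eq:cell} with zero load, and let $\bar p$ be the
mean of $p$ on $K$. Then
\[
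\|u\cdot n\|_{L^1(\partial K)}\lesssim\|x\|_K,\qquad
\|\hat p-\bar p\|_{L^\infty(\partial K)}\lesssim\gamma\|x\|_K,\qquad
|\bar p|\lesssim\nu\|x\|_K .
\]
\end{lemma}
\begin{proof}
In two dimensions, the Piola map preserves $L^2$ norms up to shape
constants. The first bound follows by scaling and $\rho\ge1$, and the
third by Cauchy--Schwarz. For the second, consider the functional
\[
v\mapsto-(p,\nabla\cdot v)_K+\int_{\partial K}\hat p\,v\cdot n ,
\]
which is invariant under mapping to the reference cell. If it
vanishes, then $p$ is constant by (E2), and $\hat p$ is the same
constant by (E1). By equivalence of norms, its $L^2$ dual norm
therefore controls $\|\hat p-\bar p\|_{L^\infty(\partial K)}$. By
\eqref{eq:cell} and \eqref{eq:sigma}, that dual norm is at most
$\|\sigma u\|_{L^2(K)}\le\gamma\|x\|_K$.
\end{proof}

A \emph{local solution} on $Q_i$ satisfies \eqref{eq:cell} on each of
its cells, with $\hat p$ single-valued and with $u\cdot n$ continuous
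inside $Q_i$ and zero on the coast. Let $\cH_i$ be the space of local
solutions with zero load.

Given $\hat p$, equation \eqref{eq:cell} is a coercive problem for
$(u,p)$. By \eqref{eq:green} and Lemma~\ref{lem:cell}, the resulting
cell matrix $\hat p\mapsto-u\cdot n$ has positive definite symmetric
part. The same is then true of matrices assembled from these, and of
their principal submatrices and Schur complements. Hence, for any
load, there is exactly one local solution with prescribed $\hat p$ on
the interfaces $\Gamma_{ij}$. In particular $\dim\cH_i\lesssim\ell$,
and $\|\cdot\|$ is a norm on $\cH_i$.

For an edge $e$ of $Q_i$, let $\|x\|_e$ be the energy norm over the
cells of $Q_i$ that touch $e$. There are boundedly many of these, and
they are connected through edges because $Q_i$ is a disk. For
$x\in\cH_i$, Lemma~\ref{lem:cell} gives
\begin{equation}
\label{eq:edge}
\sum_e\|x\|_e^2\lesssim\|x\|^2,\qquad
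\|u\cdot n\|_{L^1(e)}\lesssim\|x\|_e,\qquad
\operatorname{osc}_{e\cup e'}\hat p\lesssim\gamma\|x\|_e
\end{equation}
whenever the edge $e'$ of $Q_i$ touches $e$.

For $x,y\in\cH_i$, with $n_i$ the outward normal of $Q_i$, define
\[
t_{ij}(x,y)=\int_{\Gamma_{ij}}\hat p_x\,u_y\cdot n_i,\qquad
\Phi_{ij}(x,y)=\tfrac12\bigl(t_{ij}(x,y)+t_{ij}(y,x)\bigr).
\]
Thus $\Phi_{ij}(x,x)$ is the energy flux from $Q_i$ to $Q_j$. Summing
\eqref{eq:green} over cells gives
\begin{equation}
\label{eq:balance}
\sum_{j\sim i}\Phi_{ij}(x,y)=-\langle x,y\rangle,\qquad
\Bigl|\sum_{j\sim i}t_{ij}(x,y)\Bigr|\le\gamma\|x\|\|y\| .
\end{equation}
The next lemma lets us measure the flux along a path of our choice.

\begin{lemma}
\label{lem:path}
\textup{(a)} Given weights $d_e\ge0$ on the edges of $Q_i$, any two
vertices are joined in $Q_i$ by a simple edge path $\Gamma$ with
$\sum_{e\subset\Gamma}d_e\le(R\sum_ed_e^2)^{1/2}$.

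\textup{(b)} Let $\Gamma$ be a simple edge path in $Q_i$ with the same
endpoints as $\Gamma_{ij}$, and define $t_\Gamma$ by the same integral
as $t_{ij}$, with the corresponding orientation. For $x,y\in\cH_i$,
\[
|t_{ij}(x,y)-t_\Gamma(x,y)|\le\gamma\|x\|\|y\|,\qquad
|t_{ij}(x,x)-t_\Gamma(x,x)|\le\|x\|^2 .
\]
\end{lemma}
\begin{proof}
For (a), apply (P3) to the $d$-weighted distance from one of the two
vertices. This function changes by at most $d_e$ along $e$.

For (b), identify $Q_i$ with a disk in the plane. As chains,
$\Gamma_{ij}-\Gamma=\sum_Kw_K\,\partial K$, where $w_K$ is the winding
number about $K$. Push the interior of $\Gamma_{ij}$ slightly outside
the disk. This leaves each $w_K$ unchanged and produces a Jordan
curve, so $|w_K|\le1$. Now multiply \eqref{eq:green} by $w_K$ and sum.
\end{proof}

Part (a) with $d_e=\|x\|_e$, together with \eqref{eq:edge}, shows that
\begin{equation}
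\label{eq:osc}
\operatorname{osc}_{Q_i}\hat p_x\lesssim\gamma\sqrt R\,\|x\| .
\end{equation}
Fix one interface edge of $Q_i$, and let $\pi_ix$ be the mean of
$\hat p_x$ on that edge divided by $\gamma\sqrt R$. Then
$\|\hat p_x\|_{L^\infty}\lesssim\gamma\sqrt R\,(\|x\|+|\pi_ix|)$.
Choosing $\Gamma$ by part (a) with $d_e=\|y\|_e$ makes
$\|u_y\cdot n\|_{L^1(\Gamma)}\lesssim\sqrt R\,\|y\|$. Part (b) and
Lemma~\ref{lem:cell} now give
\begin{equation}
\label{eq:tbound}
|t_{ij}(x,y)|\lesssim\gamma R\,(\|x\|+|\pi_ix|)\,\|y\|,\qquad
|\pi_ix|\lesssim(1+\nu)\|x\| .
\end{equation}
Most local solutions carry far less flux than this bound allows.

\begin{theorem}
\label{thm:flux}
There is a constant $c$ such that, for every integer $r\ge1$, fewer
than $2(m+1)r$ eigenvalues of $\Phi_{ij}$, relative to the energy
inner product on $\cH_i$, exceed $1+c\gamma R/r$ in modulus.
\end{theorem}
\begin{proof}
Suppose that $(m+1)r$ eigenvalues of the same sign have modulus at
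least $\mu$. On the span $Y$ of their eigenvectors,
$|t_{ij}(y,y)|\ge\mu\|y\|^2$. It suffices to show that
$\mu\le1+c\gamma R/r$.

For an orthonormal basis $\{y_\alpha\}$ of $Y$, put
$d_e^2=\sum_\alpha\|y_\alpha\|_e^2$. This is a trace, so it does not
depend on the basis, and $\sum_ed_e^2\lesssim r$ by \eqref{eq:edge}.
Lemma~\ref{lem:path}(a) gives a simple path $\Gamma$ between the
endpoints of $\Gamma_{ij}$ with
\[
D:=\sum_{e\subset\Gamma}d_e\lesssim\sqrt{Rr}.
\]
Lay out the edges of $\Gamma$ in order as closed intervals of lengths
$d_e$ that fill $[0,D]$. For each of the points
$0,D/r,\dots,(r-1)D/r$, mark the first edge that contains it. The
unmarked edges form at most $r$ runs of consecutive edges. Each run
follows a marked edge and has weight at most $D/r$.

Requiring $\hat p=0$ on the marked edges imposes at most $mr$ linear
conditions. We may therefore choose the basis of $Y$ so that
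$y_1,\dots,y_r$ satisfy them. For such a vector $y$, the marked edges
contribute nothing to $t_\Gamma(y,y)$. On a run $S$, \eqref{eq:edge}
gives $|\hat p_y|\lesssim\gamma\sum_{e\subset S}\|y\|_e$. Using
\eqref{eq:edge} once more, and then Cauchy--Schwarz in $\alpha$,
\[
\sum_{\alpha=1}^r|t_\Gamma(y_\alpha,y_\alpha)|
\lesssim\gamma\sum_S\sum_{e,e'\subset S}\sum_{\alpha=1}^r
\|y_\alpha\|_e\|y_\alpha\|_{e'}
\le\gamma\sum_S\Bigl(\sum_{e\subset S}d_e\Bigr)^2
\le\frac{\gamma D^2}{r}\lesssim\gamma R .
\]
By Lemma~\ref{lem:path}(b), each term on the left is at least $\mu-1$.
Hence $r(\mu-1)\le c\gamma R$.
\end{proof}

The path depends on the subspace $Y$, but it is used only in the
proof. The algorithm works with the fixed interface $\Gamma_{ij}$.

\subsection{A weighted norm on overlapping local solutions}
\label{sec:form}
Let $X_i$ consist of the families $x_i=(x_{ij})$, indexed by $j=i$ and
$j\sim i$, such that $x_{ij}\in\cH_j$ and, for each $j\sim i$, the
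solutions $x_{ii}$ and $x_{ij}$ have the same $\hat p$ and the same
$u\cdot n_i$ on $\Gamma_{ij}$. Thus $x_i$ is a solution on $Q_i$
together with a continuation into each neighbor. It is determined by
the values of $\hat p$ on the remaining interfaces of the neighbors,
which we call \emph{outer} interfaces, and these values are arbitrary.
We put $X=\prod_iX_i$ and
\[
\|x_i\|^2=\sum_j\|x_{ij}\|^2,\qquad \|x\|^2=\sum_i\|x_i\|^2 .
\]

An element of $X$ offers several solutions on each $Q_i$. Their
mismatches are $[x]_{ij}=x_{ji}-x_{ii}\in\cH_i$. With sums over
ordered pairs of neighbors, define
\begin{equation}
\label{eq:ahat}
\hat a(x,y)=\sum_{i\sim j}\Bigl\{\Phi_{ij}([x]_{ij},y_{ii})
+\langle[x]_{ij},[y]_{ij}\rangle
+\pi_i[x]_{ij}\;\pi_i[y]_{ij}\Bigr\}
\end{equation}
and the weighted norm
\begin{equation}
\label{eq:norm}
\opnorm{x}^2=\|x\|^2+\sum_{i\sim j}(\pi_ix_{ii}-\pi_jx_{jj})^2 .
\end{equation}
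Note that $\hat a(x,y)$ depends on $x$ only through its mismatches.

\begin{proposition}
\label{prop:form}
For all $x,y\in X$, we have $\hat a(x,x)\simeq\opnorm{x}^2$ and
$|\hat a(x,y)|\lesssim\gamma R\,\opnorm{x}\,\opnorm{y}$.
\end{proposition}
\begin{proof}
By \eqref{eq:balance}, $\hat a=\hat a_0+\hat a_1$ with
\begin{equation}
\label{eq:split}
\begin{split}
\hat a_0(x,y)&=\sum_i\langle x_{ii},y_{ii}\rangle
+\sum_{i\sim j}\Bigl\{\langle[x]_{ij},[y]_{ij}\rangle
+\pi_i[x]_{ij}\;\pi_i[y]_{ij}\Bigr\},\\
\hat a_1(x,y)&=\sum_{i\sim j}\Phi_{ij}(x_{ji},y_{ii}).
\end{split}
\end{equation}
The form $\hat a_0$ is symmetric, and its energy terms on the diagonal
are equivalent to $\|x\|^2$. Since $x_{ji}$ and $x_{jj}$ share
$\hat p$ on $\Gamma_{ij}$, \eqref{eq:osc} gives
$|\pi_ix_{ji}-\pi_jx_{jj}|\lesssim\|x_j\|$. So $\pi_i[x]_{ij}$ differs
from $\pi_jx_{jj}-\pi_ix_{ii}$ by $O(\|x_j\|)$, and
$\hat a_0(x,x)\simeq\opnorm{x}^2$.

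Next put $t(x,y)=\sum_{i\sim j}t_{ij}(x_{ji},y_{ii})$. The matching
conditions and $n_i=-n_j$ imply
$t_{ij}(y_{ii},x_{ji})=-t_{ji}(y_{ij},x_{jj})$. Hence
\[
\hat a_1(x,y)=\tfrac12\bigl(t(x,y)-t(y,x)\bigr)
\]
is skew, which proves the first claim. Finally,
\[
t(x,y)=\sum_{i\sim j}t_{ij}([x]_{ij},y_{ii})
+\sum_i\sum_{j\sim i}t_{ij}(x_{ii},y_{ii}).
\]
By \eqref{eq:tbound}, the first sum is bounded by a constant times
$\gamma R\,\hat a_0(x,x)^{1/2}\|y\|$. By \eqref{eq:balance}, the
second is bounded by $\gamma\|x\|\|y\|$.
\end{proof}

So far the condition number is still linear in $\gamma$, as
in~\cite{KK}. The gain is that the skew part now consists entirely of
the fluxes in Theorem~\ref{thm:flux}.

\subsection{Setup and nested coarse spaces}
\label{sec:setup}
We use the following known algorithms.
\begin{itemize}
\item[(A1)] Inverses, Cholesky factors and full QR factorizations of
matrices of order $n$ cost $O(n^\omega)$ operations~\cite{BuHo,DDH}. A
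planar finite element matrix of order $n$ that needs no pivoting is
factored by nested dissection in $O(n^{\omega/2})$ operations, and the
factors have $O(n\log n)$ entries~\cite{LRT}.
\item[(A2)] For symmetric $\Phi$ of order $n$ and $0<\tau<\frac12$,
one can find $U$ and diagonal $\Lambda$ with
$\|\Phi-U\Lambda U^T\|_2\le\tau\|\Phi\|_2$ and
$\|U^TU-I\|_2\le\tau$ in $n^\omega\log^{O(1)}(n/\tau)$
operations~\cite{Sob}.
\item[(A3)] For the Laplacian $\mathcal L$ of a connected weighted
graph with $n$ vertices and $O(n)$ edges, and for $s>1$, one can find
a sparse Cholesky factorization of a matrix $\widetilde{\mathcal L}$
with $\frac12\mathcal L\le\widetilde{\mathcal L}\le\frac32\mathcal L$,
with probability at least $1-2n^{-s}$. The expected work and storage
are $O(s^2n\log^3n)$~\cite[Theorem~3.1]{KS}.
\end{itemize}

\begin{proposition}
\label{prop:setup}
In $\tO(N\ell^{\omega-2})$ operations one can construct an inner
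product $\langle\cdot,\cdot\rangle_*$ on $X$ and nested subspaces
$X^1\subset X^2\subset\cdots$, with $X^r=X$ for $r\ge\ell$, that have
the following properties with probability at least $1-1/N$. Let $P_r$
be the $*$-orthogonal projection onto $X^r$, and define $\hat A$ by
$\langle\hat Ax,y\rangle_*=\hat a(x,y)$. Then
$\|x\|_*\simeq\opnorm{x}$,
\begin{equation}
\label{eq:three}
\langle\hat Ax,x\rangle_*\ge c_1\|x\|_*^2,\qquad
\|\hat A\|_*\lesssim\gamma R,\qquad
\|\hat A-P_r\hat AP_r\|_*\lesssim1+\frac{\gamma R}{r},
\end{equation}
and $P_r\hat AP_r$ can be applied on $X^r$ in $\tO(Mr^2)$ operations.
\end{proposition}
\begin{proof}
\emph{Local matrices.} On each $Q_i$, eliminate $(u,p)$ cell by cell.
Then eliminate $\hat p$ away from the interfaces by nested dissection,
with the $O(\ell)$ interface unknowns added to the top separator. This
costs $O(\ell^\omega)$ and yields the map $\hat p\mapsto u\cdot n_i$
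on the interfaces. That map gives the matrices of the $\Phi_{ij}$ and,
by \eqref{eq:balance}, the Gram matrix of $\cH_i$. A bounded number of
dense operations of order $O(\ell)$ per subdomain then gives
energy-orthonormal bases of $\cH_i$ and $X_i$.

\emph{Flux modes.} In these bases,
$\|\Phi_{ij}\|_2\lesssim\gamma R(1+\nu)$ by \eqref{eq:tbound}. So in
$\tO(\ell^\omega)$ operations, (A2) gives $U$ and $\Lambda$ with
$\|\Phi_{ij}-U\Lambda U^T\|_2\le1$ and $\|U^TU-I\|_2\le\frac12$. Order
$\Lambda$ by decreasing modulus. Each singular value of $\Lambda$ is
at most twice the corresponding one of $U\Lambda U^T$, and the latter
exceeds that of $\Phi_{ij}$ by at most one. By Theorem~\ref{thm:flux},
\begin{equation}
\label{eq:tail}
|\Phi_{ij}(y,z)|\lesssim(1+\gamma R/r)\|y\|\|z\|
\end{equation}
for all $y\in\cH_i$, whenever $z\in\cH_i$ is orthogonal to the first
$2(m+1)r$ columns of $U$.

\emph{Coarse spaces.} List the following functionals on $X_i$. First
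comes $\pi_ix_{ii}$, and then $\pi_jx_{ij}$ for $j\sim i$. Next come
the inner products of $x_{ii}$ with the first column of $U$ for each
$j\sim i$, then with the second columns, and so on. A QR factorization
of their Riesz representers gives a new orthonormal basis of $X_i$, in
which the $\alpha$th functional depends only on the first $\alpha$
coordinates. Let $X^r$ be spanned by the first $c_0r$ basis vectors of
every $X_i$, or by all of them if there are fewer. For a large enough
integer $c_0$, we have $X^r=X$ when $r\ge\ell$. Moreover, if $z$ is
energy-orthogonal to $X^r$, then all $\pi_jz_{ij}$ vanish and
\eqref{eq:tail} applies to each $z_{ii}$. Since $\hat a_0$ is
symmetric and $\hat a_1$ is skew, \eqref{eq:split} gives for such $z$
\begin{equation}
\label{eq:small}
|\hat a(y,z)|+|\hat a(z,y)|\lesssim(1+\gamma R/r)\|y\|\|z\|,
\qquad y\in X .
\end{equation}
We assemble $\hat a$ in the new bases. It couples $X_i$ only to itself
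and to its neighbors, so its restriction to $X^r$ has $O(Mr^2)$
entries. The work so far is $\tO(M\ell^\omega)=\tO(N\ell^{\omega-2})$.

\emph{Inner product.} We have $\pi_ix_{ii}=g_i\xi_i$, where $\xi_i$ is
the first coordinate of $x_i$ and $g_i$ is a number. The Gram matrix
of \eqref{eq:norm} is thus block diagonal. It is the identity except
on the first coordinates, where it represents
\[
\sum_i\xi_i^2+\sum_{i\sim j}(g_i\xi_i-g_j\xi_j)^2 .
\]
Coordinates with $g_i=0$ decouple. In the remaining variables
$g_i\xi_i$, this is the Laplacian of a connected graph with $O(M)$
edges and one added vertex held at zero. Replace that Laplacian by its
approximation from (A3), with $s=O(\log N)$, and call the resulting
inner product $\langle\cdot,\cdot\rangle_*$. Then
$\|x\|_*\simeq\opnorm{x}$, the nontrivial block is inverted in
$\tO(M)$ operations, and $P_r$ simply truncates coordinates. This
gives the cost of $P_r\hat AP_r$.

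The first two bounds in \eqref{eq:three} restate
Proposition~\ref{prop:form}. The third follows from \eqref{eq:small},
from $\|\cdot\|\lesssim\|\cdot\|_*$, and from
\[
\hat a(x,y)-\hat a(P_rx,P_ry)=\hat a(x,y-P_ry)+\hat a(x-P_rx,P_ry).
\qedhere
\]
\end{proof}

\subsection{A multilevel iteration with shifts}
\label{sec:finish}
By \eqref{eq:three}, the modes of index about $r$ call for about
$\gamma/r$ iterations, and each of those costs about $Mr^2$. Summing
over dyadic $r\le\ell$ suggests total work $M\gamma\ell$, or
$N\gamma/\ell$. We realize this count by giving coarser levels larger
shifts.

Operator norms in this subsection are induced by $\|\cdot\|_*$. We use
two elementary facts. First, $n$ Richardson steps for an operator $S$
with preconditioner $Y$, started from zero, define a linear operator
$Y'$ with $I-Y'S=(I-YS)^n$. Second, suppose
$\langle Sx,x\rangle_*\ge\mu\|x\|_*^2$ with $\mu\ge0$, and
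$\|I-Y(s+S)\|_*\le\tau$ with $s>0$. Since
$\|(s+S)^{-1}\|_*\le1/(s+\mu)$, we have for $0\le s'\le s$
\begin{equation}
\label{eq:shift}
\|Y\|_*\le\frac{1+\tau}{s+\mu},\qquad
\|I-Y(s'+S)\|_*\le\tau+(s-s')\|Y\|_*
\le1-\frac{s'+\mu}{s+\mu}+2\tau .
\end{equation}

\begin{proposition}
\label{prop:iter}
For $0<\delta'\le\frac12$ there is a linear operator $\hat Z$ with
$\|I-\hat Z\hat A\|_*\le\delta'$ that is applied in
$\tO\bigl(N(1+\gamma/\ell)\bigr)\log(1/\delta')$ operations.
\end{proposition}
\begin{proof}
Let $L\ge0$ be the least integer with $64^L\ge\ell$. Level $l$ is the
space $X^r$ with $r=64^l$, and $\hat A_l=P_r\hat AP_r$. These
operators have nonnegative symmetric part, and $\hat A_L=\hat A$. Put
\[
s_l=c_2\,(1+\gamma R/\ell)\,64^{L-l}.
\]
For $c_2$ large enough, \eqref{eq:three} gives
$\|\hat A_0\|_*\le s_0/4$ and
$\|\hat A_{l+1}-\hat A_l\|_*\le s_l/5$. We construct operators $Z_l$
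on level $l$ with
\begin{equation}
\label{eq:ind}
\|I-Z_l(s_l+\hat A_l)\|_*\le\tfrac14 .
\end{equation}

Take $Z_0=s_0^{-1}I$. Given $Z_l$, extend it to level $l+1$ by
$s_l^{-1}I$ on the orthogonal complement of level $l$. Then
\eqref{eq:ind} persists, and $\|Z_l\|_*\le5/(4s_l)$ by
\eqref{eq:shift}. Consequently
\[
\|I-Z_l(s_l+\hat A_{l+1})\|_*\le\tfrac14+\tfrac14=\tfrac12 .
\]
Eight Richardson steps give an operator $Y$ with
$\|I-Y(s_l+\hat A_{l+1})\|_*\le1/256$. By \eqref{eq:shift} with
$\mu=0$ and $s'=s_{l+1}=s_l/64$,
\[
\|I-Y(s_{l+1}+\hat A_{l+1})\|_*\le1-\tfrac1{128}.
\]
Let $Z_{l+1}$ consist of $192$ Richardson steps for
$s_{l+1}+\hat A_{l+1}$ with preconditioner $Y$. Since
$e^{-3/2}<\frac14$, it satisfies \eqref{eq:ind}.

The cost $w_l$ of applying $Z_l$ obeys
$w_{l+1}\le1536\,w_l+\tO(M\,4096^{\,l+1})$, with $w_0=O(M)$. As
$1536<4096$, the finest level dominates, and
$w_L=\tO(M\ell^2)=\tO(N)$.

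It remains to remove the last shift. Put $\chi=c_1/(s_L+c_1)$. From
$Z_L$, $O(\log(4/\chi))$ Richardson steps give $Y$ with
$\|I-Y(s_L+\hat A)\|_*\le\chi/4$. By \eqref{eq:shift} with $\mu=c_1$
and $s'=0$, we have $\|I-Y\hat A\|_*\le1-\chi/2$. Let $\hat Z$ consist
of $\lceil2\chi^{-1}\log(1/\delta')\rceil$ Richardson steps for
$\hat A$ with preconditioner $Y$. The count follows because
$\chi^{-1}\lesssim1+\gamma R/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A\bfu=\bfF$. Let $\Pi$ map $\prod_KV(K)\times W(K)$ onto
$V_h\times W_h$ by averaging the two sets of normal moments on each
interior edge and setting those on the coast to zero. By scaling and
\eqref{eq:sigma}, $\|\Pi\bfv\|\lesssim\gamma\|\bfv\|$. The functional
$\bfF\circ\Pi$ extends $\bfF$ and defines the cell loads $\bfF_K$. By
\eqref{eq:crude}, its dual energy norm is
$O(\gamma(\gamma+\nu))\|\bfu\|$.

The cellwise residual of $\bfu$ vanishes on $V_h\times W_h$, so it is
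a linear function of the normal jumps and coastal traces of the test
field. Hence there is a multiplier $\hat p$ such that
$x^{\mathrm{ex}}=(u,p,\hat p)$ solves \eqref{eq:cell} on every cell.

For each $i$, compute the family $x_i^0=(x_{ij}^0)$ of local solutions
with these loads that satisfies the matching conditions of $X_i$ and
has $\hat p=0$ on the outer interfaces. With the stored factors, this
takes $\tO(N)$ operations in all. If we test the cell equations of
$x_i^0$ with $x_i^0$ itself, all edge terms cancel or vanish. Since
the overlap is bounded, it follows that
$\|x^0\|\lesssim\gamma(\gamma+\nu)\|\bfu\|$.

The differences $x_{ij}=x^{\mathrm{ex}}|_{Q_j}-x_{ij}^0$ define an
element $x\in X$. By \eqref{eq:tbound},
\[
\opnorm{x}\lesssim(1+\nu)\|x\|\lesssim(\gamma+\nu)^3\|\bfu\| .
\]
Although $x$ is unknown, its mismatches $[x]_{ij}=x_{ii}^0-x_{ji}^0$
are known. By \eqref{eq:ahat}, we can therefore compute $\hat Ax$ in
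$\tO(N)$ operations. Let $\tilde x=\hat Z\hat Ax$, and recover
$x_{ii}^0+\tilde x_{ii}$ inside each $Q_i$ by back substitution.
Define $Z\bfF$ by applying $\Pi$ to the $(u,p)$ components of the
result. This is linear in $\bfF$. As $\Pi\bfu=\bfu$,
\[
\|\bfu-Z\bfF\|\lesssim\gamma\|x-\tilde x\|
\lesssim\gamma\delta'\opnorm{x}
\lesssim\delta'(\gamma+\nu)^4\|\bfu\| .
\]
Taking $\delta'$ to be a small multiple of $\delta(\gamma+\nu)^{-4}$
gives \eqref{eq:main}. Propositions~\ref{prop:setup}
and~\ref{prop:iter} give the operation counts. We store the sparse
factors and $O(M)$ dense blocks of order $O(\ell)$, which is $\tO(N)$
numbers.
\end{proof}

\subsection{Reusing the preconditioner for nonlinear damping}
As in~\cite{CGK,KK}, we may replace $Cu$ by a monotone drag law
$g(u)$. Since the setup is the expensive part of our method, it is
useful that one setup serves every nonlinear iteration of every step.

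\begin{corollary}
Let $g$ be Lipschitz, with symmetric Jacobian satisfying
$0\le g'\le C^*$. Let $Z$ satisfy \eqref{eq:main} for the constant
drag $C^*/2$ and $\delta=1/(4+2C^*k)$. If $\mathcal R(\bfu)$ is the
residual of the nonlinear step, then
$\bfu\mapsto\bfu-Z\mathcal R(\bfu)$ is a contraction in the
corresponding energy norm, with factor $1-1/(2+C^*k)$.
\end{corollary}
\begin{proof}
Put $\mathbf e=\bfu-\bfu'$ and
$\mathbf d=A^{-1}(\mathcal R(\bfu)-\mathcal R(\bfu'))$. The map
$u\mapsto g(u)-\frac12C^*u$ has Lipschitz constant at most
$\frac12C^*$. Hence
\[
|a(\mathbf e-\mathbf d,\bfv)|\le
\frac{C^*k}{2+C^*k}\,\|\mathbf e\|\|\bfv\| .
\]
Taking $\bfv=\mathbf e-\mathbf d$ bounds $\|\mathbf e-\mathbf d\|$ and
shows that $\|\mathbf d\|\le2\|\mathbf e\|$. The claim follows from
$\|\mathbf e-ZA\mathbf d\|\le
\|\mathbf e-\mathbf d\|+\delta\|\mathbf d\|$.
\end{proof}

\section{Comparison with dense linear systems}
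\label{sec:lower}
We now ask whether $\theta$ can be lowered. We take the setting of the
experiments in~\cite{KK}: the unit square, a uniform mesh of right
triangles, lowest-order Raviart--Thomas elements, $f=C=k=1$ and
$\beta=0.1$. Only the depth changes, to
\[
1/H=1+\zeta,\qquad|\zeta|\le\tfrac12,
\]
with $\zeta$ constant on each cell. With $H^*=2$, $H_*=\frac23$ and
$\epsilon\le1$, we have
\[
\rho=4(1+\zeta),\qquad q=2(1+\zeta)/\epsilon,\qquad
\lambda\simeq\gamma\simeq1/\epsilon .
\]
The divergence-free fields in $V_h$ are
$\nabla^\perp\psi=(\nabla\psi)^\perp$, where $\psi$ lies in the space
$S_h$ of continuous piecewise linear functions that vanish on the
boundary. On these fields the Coriolis term is
\begin{equation}
\label{eq:cor}
\bigl(q(\nabla^\perp\psi)^\perp,\nabla^\perp\phi\bigr)
=\frac2\epsilon\int_\Omega\zeta\,\nabla^\perp\psi\cdot\nabla\phi ,
\end{equation}
because the constant part of $q$ integrates to zero. We choose $\zeta$
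so that this is a saddle point form whose constraints encode a given
matrix. Single bars denote Euclidean norms.

\begin{lemma}
\label{lem:code}
Let $B\in\mathbb R^{n\times n}$ with $\|B\|_2\le1$. In $O(n^2)$
operations one can construct a mesh with $N\lesssim n^2$, a function
$\zeta$ as above, and linear maps $\sC,\sM:S_h\to\mathbb R^{n'}$ and
$\sX:S_h\to\mathbb R^n$ with the following properties. Here
$\bar b\in\mathbb R^{n'}$ denotes $b\in\mathbb R^n$ padded with zeros.
\begin{itemize}
\item[(a)] $8\int_\Omega\zeta\,\nabla^\perp\psi\cdot\nabla\phi
=\sC\psi\cdot\sM\phi-\sM\psi\cdot\sC\phi$.
\item[(b)] Each entry of $\sM\psi$ and $\sX\psi$ is the increment of
$\psi$ along an edge path of bounded length, and each edge lies on
boundedly many of these paths.
\item[(c)] For each $\mu\in\mathbb R^{n'}$ there is $\phi$ with
$\sC\phi=0$, $\sM\phi=\mu$ and $\|\nabla\phi\|_{L^2}\lesssim|\mu|$.
\item[(d)] If $B\xi=b$, there is $\phi$ with $\sC\phi=\bar b$,
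$\sM\phi=0$ and $\|\nabla\phi\|_{L^2}\lesssim\sqrt n\,|\xi|$.
\item[(e)] $|B\sX\psi-b|\lesssim\sqrt n\,|\sC\psi-\bar b|$ for all
$\psi$ and $b$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: local equations.} At each site $(i,j)$ of an $n\times n$
array, place variables $G_{ij}$, $X_{ij}$ and $Y_{ij}$. Write
$x_{ij}=X_{ij}-G_{ij}$, $y_{ij}=Y_{ij}-G_{ij}$ and $y_{i0}=0$, and
consider
\begin{equation}
\label{eq:array}
x_{ij}-x_{i-1,j}=0\ \ (i>1),\qquad
y_{ij}-y_{i,j-1}-B_{ij}x_{ij}=0,\qquad y_{in}=b_i .
\end{equation}
If $B\xi=b$, a solution is $G_{ij}=0$, $X_{ij}=\xi_j$ and
$Y_{ij}=\sum_{j'\le j}B_{ij'}\xi_{j'}$. Each column of $Y$ is $B$
applied to a truncation of $\xi$, so this solution has squared norm at
most $2n|\xi|^2$.

Conversely, let arbitrary values leave residuals $r^1,r^2,r^3$ in the
three groups of equations, and put $\xi_j=x_{1j}$. Then
\[
(B\xi-b)_i=r^3_i-\sum_jr^2_{ij}
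-\sum_{1<i'\le i}\bigl(Br^1_{i',\cdot}\bigr)_i .
\]
The last term defines a vector of norm at most
$\sum_{i'}|r^1_{i',\cdot}|$. Therefore
\begin{equation}
\label{eq:sound}
|B\xi-b|\le|r^3|+\sqrt n\,(|r^2|+|r^1|).
\end{equation}

\emph{Step 2: a planar network.} Each left side in \eqref{eq:array} is
a sum of at most three terms $t(U-V)$, where $U,V$ are variables and
$|t|\le1$. Starting from $W=G_{ij}$, add these terms one at a time by
means of new variables
\[
U'=V+t(U-V),\qquad W'=\tfrac12(W+U'),\qquad W''=2W'-V ,
\]
so that $W''=W+t(U-V)$. The equation then prescribes the final $W$
minus $G_{ij}$. Every relation now has at most three variables, with
coefficients that sum to zero and are at most $2$ in modulus.

Draw the relations as nodes and the variables as wires, with branch
nodes of degree three where a variable is used repeatedly. Use the
same drawing at every site of a slightly larger array. Relations that
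are not needed are not imposed, a missing term gets $t=0$, and unused
variables are zero in the solution of Step~1. Where wires carrying $U$
and $V$ cross, insert
\[
W=\tfrac12(U+V),\qquad U'=2W-V,\qquad V'=2W-U .
\]
These relations force $U'=U$ and $V'=V$, and they can be drawn without
crossings. Indeed, put $U,V,U',V'$ at successive corners of a square
and $W$ at its center, so that each relation occupies one of the four
triangles. This is an affine version of the familiar exclusive-or
crossover~\cite{McColl}. We obtain part of a doubly periodic plane
graph of degree at most three. The periodic graph does not depend on
$n$ or $B$.

\emph{Step 3: the mesh.} Scale the mesh so that its vertices lie in
$\mathbb Z^2$ and its edges have directions $\pm e_\alpha$, where
$e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(-1,-1)$, with indices modulo three.
The points $2(i,j)$ with $i+j\equiv0$ or $1\pmod3$ are the nodes of a
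honeycomb. A node $P$ is linked to the three points $P\pm2e_\alpha$,
with the upper sign in the first case and the lower sign in the
second. Each link consists of two mesh edges.

Since its degrees are at most three, our periodic graph can be drawn
along the honeycomb, periodically and without crossings. One only has
to approximate a polygonal drawing, using a sufficiently large fixed
period. With a margin at the boundary, the part we need fits in a
square with $O(n^2)$ cells. The variable on a link is the value of
$\psi$ at its midpoint.

The six mesh neighbors of a node $P$ are the link midpoints
$P_\alpha=P\pm e_\alpha$ and the points $P'_\alpha=P\mp e_\alpha$. The
latter lie off the honeycomb and neighbor no other node. Write
\[
D_\alpha\psi=\psi(P_\alpha)-\psi(P),\qquad
D'_\alpha\psi=\psi(P'_\alpha)-\psi(P).
\]
The two cells on the edge $PP'_\alpha$ have third vertices
$P_{\alpha'}$ with $\alpha'\ne\alpha$. On such a cell,
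\[
\int_K\nabla^\perp\psi\cdot\nabla\phi
=\pm\tfrac12\bigl(D_{\alpha'}\psi\,D'_\alpha\phi
-D'_\alpha\psi\,D_{\alpha'}\phi\bigr).
\]
Let $|s|,|t|\le2$. Giving $\zeta$ the values $\pm s/4$ and $\pm t/4$
on these two cells, with the appropriate signs, produces in (a) the
row $sD_{\alpha+1}+tD_{\alpha+2}$ of $\sC$ and the row $D'_\alpha$ of
$\sM$. Thus each node offers three slots $\alpha$ for rows, and
different slots use different cells. We put $\zeta=0$ on all other
cells.

Where a wire passes through $P$ or branches there, impose
$D_\alpha\psi=0$ in slot $\alpha+1$ for each of its links $\alpha$.
Where $P$ carries a relation with left side
$\sum_\alpha t_\alpha\psi(P_\alpha)=\sum_\alpha t_\alpha D_\alpha\psi$,
relabel cyclically so that link $1$ is in use. Impose $D_1\psi=0$ in
slot $2$, and use the row $t_2D_2+t_3D_3$ in slot $1$. The right sides
of all these rows form $\bar b$. Read each variable of Step~1 at one
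chosen link of its wire, and let $(\sX\psi)_j=X_{1j}-G_{1j}$.

Properties (a) and (b) hold by construction. For (c), let $\phi$ take
the values $\mu$ at the points $P'_\alpha$ of the slots in use and
vanish at all other vertices, and recall that
$\|\nabla\phi\|_{L^2}^2\lesssim\sum_z\phi(z)^2$. For (d), spread the
solution of Step~1 over the wires and auxiliary variables. At each
node in use, choose $\phi(P)$ to satisfy its rows $D_\alpha\phi=0$,
and put $\phi(P'_\alpha)=\phi(P)$. Let $\phi$ vanish elsewhere. Every
value is a bounded combination of variables at nearby sites, so
$\sum_z\phi(z)^2\lesssim n|\xi|^2$. Finally, each residual in
\eqref{eq:array} is a bounded combination of entries of
$\sC\psi-\bar b$ at nearby sites. So (e) follows from
\eqref{eq:sound}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $B\in\mathbb R^{n\times n}$ satisfy $\|B\|_2\le1$ and
$\|B^{-1}\|_2\le\kappa$. In $O(n^2)$ operations one can construct a
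tide problem of the above form, with $N\lesssim n^2$ and
$k/\epsilon\simeq n\kappa$, that has the following property. For any
$b\in\mathbb R^n$, one solve of \eqref{eq:a} to relative energy error
$\epsilon$ and $O(n^2)$ further operations yield $\xi$ with
$|B\xi-b|\le\frac12|b|$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:code}. The increment of $\psi$ along a path is the
flux of $\nabla^\perp\psi$ across it. Taking the same fluxes of
general fields extends $\sM$ and $\sX$ to $V_h$, and
$|\sM v|+|\sX v|\lesssim\|v\|_{L^2}$ by (b). Let $\bfu$ solve
\eqref{eq:a} with
\[
\bfF(v,w)=\frac1{4\epsilon}\,\bar b\cdot\sM v .
\]
Write $u=\nabla^\perp\psi+u_1$, with $u_1$ orthogonal in $L^2$ to the
divergence-free fields. Since $\nabla\cdot u=-\lambda^{-2}p$, the
inf-sup condition for the Raviart--Thomas pair~\cite{BBF} gives
\begin{equation}
\label{eq:u1}
\|u_1\|_{L^2}\lesssim\|\nabla\cdot u\|_{L^2}\lesssim\epsilon\|\bfu\| .
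\end{equation}
Test \eqref{eq:a} with $(\nabla^\perp\phi,0)$. The terms containing
$\rho u$ and $qu_1^\perp$ are $O(\|\bfu\|\|\nabla\phi\|_{L^2})$. Thus
\eqref{eq:cor} and (a) give
\begin{equation}
\label{eq:test}
\bigl|(\sC\psi-\bar b)\cdot\sM\phi-\sM\psi\cdot\sC\phi\bigr|
\lesssim\epsilon\|\bfu\|\|\nabla\phi\|_{L^2}.
\end{equation}
With $\phi$ from (d), this says
$|\bar b\cdot\sM\psi|\lesssim\epsilon\sqrt n\,\kappa|b|\,\|\bfu\|$.
Together with \eqref{eq:u1}, it yields
\[
\|\bfu\|^2=\frac1{4\epsilon}\,\bar b\cdot(\sM\psi+\sM u_1)
\lesssim\sqrt n\,\kappa|b|\,\|\bfu\| .
\]
With $\phi$ from (c) and $\mu=\sC\psi-\bar b$, \eqref{eq:test} gives
$|\sC\psi-\bar b|\lesssim\epsilon\|\bfu\|$.

Now let $\|\tilde\bfu-\bfu\|\le\epsilon\|\bfu\|$, and put
$\xi=\sX\tilde u$. By \eqref{eq:u1},
$|\xi-\sX\psi|\lesssim\epsilon\|\bfu\|$. Hence (e) gives
\[
|B\xi-b|\lesssim\epsilon\sqrt n\,\|\bfu\|\lesssim\epsilon n\kappa|b| .
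\]
It remains to take $1/\epsilon$ to be a large constant multiple of
$n\kappa$.
\end{proof}

\begin{corollary}
\label{cor:lower}
Suppose that, for some $\vartheta\ge0$, an algorithm solves all tide
problems of this section in $\tO(N(k/\epsilon)^\vartheta)$ operations,
setup included. Then every system $B\xi=b$ with $\|B\|_2\le1$ and
$\|B^{-1}\|_2\le\kappa$ can be solved to relative residual $\delta$ in
\[
n^2(n\kappa)^\vartheta\log^{O(1)}(2n\kappa/\delta)
\]
operations. If $\vartheta<\theta$ and $\kappa=n^{\omega-2}$, the
exponent of $n$ is $2+(\omega-1)\vartheta<\omega$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} to $\lceil\log_2(1/\delta)\rceil$
successive residuals, and note that $\nu\lesssim n^2\kappa$.
\end{proof}

At $\kappa=n^{\omega-2}$, elimination costs $n^\omega$, and conjugate
gradients on the normal equations costs $n^2\kappa=n^\omega$ as well.
The factor $\kappa$ is optimal in the worst case for methods that use
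only matrix-vector products~\cite{DEM}. When $\omega$ is the best
multiplication exponent, we know of no algorithm that improves on both
counts by a power of $n$. If there is none, the corresponding $\theta$
is the best possible exponent for a single tide solve. In particular,
a preconditioner that was robust in the Rossby number for all these
bathymetries, with nearly linear setup and application cost, would
solve all polynomially conditioned dense systems in nearly quadratic
time.

\section{Conclusions}
\label{sec:conc}
The linear growth in $k/\epsilon$ in the weighted-norm estimates is
not an intrinsic cost of the implicit step. On meshes with regular
subdomain partitions, a step can be solved in $\tO(N\gamma^{1/2})$
operations with classical linear algebra, and a larger setup makes the
work per step nearly independent of the Rossby number. The reduction
of Section~\ref{sec:lower} ties any further polynomial gain for
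general bathymetry to progress on dense linear systems.

These results have limits. They count exact operations, the constants
in the multilevel cycle are large, and we report no experiments. The
parameter $\gamma$ also contains the square root of the depth ratio
and of the drag per step, neither of which enters the bound
of~\cite{KK} when that preconditioner is inverted exactly. The
optimality of the exponent is conditional, and smooth coefficients may
allow more. It would be of interest to test a version with few levels
and Krylov acceleration, to analyze rounding errors, and to extend the
flux estimate to layered models.

\end{document}
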